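# The Multiplicity of a Variational Inequality up to the Threshold of Ill-Conditioning

Claude

*Autonomous unpublished manuscript*

A well-conditioned variational inequality in a Banach space is given, with at most $m$ solutions for each small right-hand side. We ask how many solutions can arise when its operator is perturbed by less than $1-\varepsilon$ times the reciprocal of the condition number. The constraint set is closed but need not be convex, both operators vanish at $0$, and the solutions tend to $0$ with the right-hand side. In finite dimension, for continuous operators, the largest number of solutions does not change. Over all Banach spaces, the worst case is $m$ if $m\le2$. As $\varepsilon\to0$, its logarithm has exact order $\varepsilon^{-1}$ if $m=3$, and exact order $(m\log m)\,\varepsilon^{-1}\log(1/\varepsilon)$ uniformly in $m\ge4$. The last expression is an asymptotic equivalent when also $m\to\infty$. The lower bounds use linear operators on nonconvex subsets of a renormed $\ell_2$.

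*Keywords:* Variational inequalities, condition numbers, multiplicity of solutions, set-valued contractions.

*2020 Mathematics Subject Classification:* 49J40, 49K40, 49J53, 47H10.

## 1. Introduction

We study variational inequalities whose solution mapping is set-valued and Lipschitz. Zolezzi [15] takes the Pompeiu–Hausdorff Lipschitz modulus of this mapping as a condition number. He proves that, within a suitable class, no perturbation smaller than its reciprocal leads to ill-conditioning. For real polynomial systems the distance to ill-posedness has a further meaning: within that distance the number of zeros stays constant (see [4]). Since the definition in [15] allows several solutions, it is natural to ask: *how many solutions can a variational inequality acquire before the threshold of ill-conditioning is reached?*

Our main result gives the exact order of growth, in the worst case over all Banach spaces, as the perturbation approaches the threshold. There are three regimes, according to whether the given problem has at most two, three, or at least four solutions. In finite dimension, with continuous operators, we prove instead a Rouché theorem, which does not require a convex constraint set.

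The condition number theorems of [15, 16] and the radius theorems of [5, 7] measure the perturbations which preserve Lipschitz behavior, and do not count solutions. Uniqueness is known to be preserved [6]. Any finite number of solution branches can occur even for smooth operators on convex sets, by an example of Ma and Sun described in [10], where degree theory is applied to definable problems. Our question leads to the fixed point sets of set-valued contractions, whose study goes back to Nadler [9] and Schirmer [13]. Saint Raymond [12] proved that these sets are compact when the values are compact, and Arutyunov and Gel'man [2] gave lower bounds on their cardinality. We have found no published estimates of the kind proved here. They hold, with the same sharpness, for finite-valued contractions of closed convex sets.

Section 2 contains the definitions. Upper bounds are stated in section 3 and lower bounds in section 4. In section 5 we combine them and treat the finite-dimensional case. All proofs are given in section 6.

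## 2. Notation, definitions and standing assumptions

Let $X$ be a real Banach space, $K\subset X$ a closed set having $0$ as a cluster point, and $\Omega\subset X^*$ a closed ball of center $0$ and positive radius. Given $A\colon K\to X^*$, we write $Q=(A,K,\Omega)$ for the family of problems, indexed by $p\in\Omega$, of finding $u\in K$ with

$$\langle A(u)-p,\,x-u\rangle\ge0\quad\text{for all }x\in K.\tag{1}$$

The solution set is $S(p)$. The solution mapping of $\bar Q=(\bar A,K,\Omega)$ is denoted by $\bar S$. Following [15], put

$$\operatorname{dist}(Q,\bar Q)=\sup_K\|\bar A-A\|+\operatorname{Lip}(\bar A-A),\qquad \operatorname{cond}Q=\limsup_{p',p''\to0}\frac{\operatorname{hausd}[S(p'),S(p'')]}{\|p'-p''\|}.$$

We say that $Q$ is *well-conditioned* if $S$ has nonempty values and is Lipschitz near $0$.

We call $Q$ *centered* if $A(0)=0$, $S(0)=\{0\}$, and the solutions tend to $0$ uniformly as $p\to0$. This localization corresponds to the last requirement of property Z in [15]; the other parts of that property are not assumed. The *multiplicity* of $Q$ is

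$$\operatorname{mult}Q=\limsup_{p\to0}\#S(p).$$

**Example 2.1.** Let $X=K=\mathbb C$ and $A(u)=u^m/|u|^{m-1}$, $A(0)=0$. Then $Q$ is centered, $\operatorname{cond}Q=1$ and $\operatorname{mult}Q=m$. □

Throughout, $0<q<1$ and

$$\varepsilon=1-q,\qquad \Lambda(q)=\frac1\varepsilon\log\frac1\varepsilon .$$

We call $(Q,\bar Q)$ a *$q$-pair* if both problems are centered, $Q$ is well-conditioned, their distance is finite, and

$$\operatorname{dist}(Q,\bar Q)\operatorname{cond}Q<q.$$

We denote by $N(m,q)$ the supremum of $\operatorname{mult}\bar Q$ over all $X,K,\Omega$ and all $q$-pairs with $\operatorname{mult}Q\le m$.

## 3. Upper bounds

Let $C$ be a nonempty closed convex subset of a Banach space. An *$m$-valued $q$-contraction* assigns to each $x\in C$ a nonempty set $H(x)\subset C$ of at most $m$ points, so that

$$\operatorname{hausd}[H(x),H(x')]\le q\|x-x'\|.$$

Let $\nu(m,q)$ be the supremum of $\#\operatorname{Fix}H$ over all such $C$ and $H$.

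**Proposition 3.1.** *If $(Q,\bar Q)$ is a $q$-pair and $\operatorname{mult}Q\le m$, then $\bar Q$ is well-conditioned and $\operatorname{mult}\bar Q\le\nu(m,q)$. Hence $N(m,q)\le\nu(m,q)$.*

We say that $w\in H(x)$ *serves* the fixed point $z$ if $\|w-z\|\le q\|x-z\|$. For every $x$, each fixed point is served by some $w\in H(x)$, and then

$$\varepsilon\|x-z\|\le\|w-x\|\le2\|x-z\|.\tag{2}$$

The small multiplicities are governed by the following fact.

**Lemma 3.2.** *Let $z_1,z_2,z_3$ be distinct fixed points of an $m$-valued $q$-contraction, forming a set of diameter $\delta$. There is $x\in C$, within distance $3\delta$ of each $z_i$, such that at least three points of $H(x)$ each serve some $z_i$.*

**Theorem 3.3.**

(a) *For every $m$ and $q$,*
$$\nu(m,q)\le m^{(m-1)L},\qquad L=\left\lceil\frac{\log(4/(q\varepsilon))}{\log(1/q)}\right\rceil .$$

(b) *For every $q$, $\nu(2,q)\le2$.*

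(c) *There is an absolute constant $c$ such that $\log\nu(3,q)\le c/\varepsilon$ for every $q$.*

Notice that $L/\Lambda(q)\to1$ as $q\to1$.

## 4. Lower bounds

Let $E$ be $\mathbb R^d$ with the maximum norm, for some $d$. An *$(m,q)$-system* consists of a finite set $Z\subset E$ and maps $H_z\colon E\to E$, $z\in Z$, with Lipschitz constants smaller than $q$, such that

$$H_z(z)=z,\qquad \#\{H_z(x):z\in Z\}\le m\quad\text{for all }x\in E.$$

Its *size* is $\#Z$. It is *separated* if each $z\in Z$ has a neighborhood on which all the maps $H_y$, $y\ne z$, coincide.

**Proposition 4.1.** *Given an $(m,q)$-system, there is a $q$-pair in $X=E\oplus_2E^*\oplus_2\ell_2$ with $\operatorname{mult}Q\le m$ and $\operatorname{mult}\bar Q\ge\#Z$. The operator $A$ is the restriction to $K$ of a bounded linear operator.*

**Example 4.2.** Let $d=1$, so that $X$ is a Hilbert space. Fix $0<q'<q$ and let $Z$ consist of the even integers with $|z|\le1/(1-q')$. Let $H_z(x)$ be the point of $[q'x-1,q'x+1]$ nearest to $z$. At most one even integer is interior to this interval, so we have a $(3,q)$-system. Taking $q'$ close to $q$, we see that multiplicity at most $3$ can turn into multiplicity at least $q/(1-q)$. □

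Much faster growth comes from the next two constructions.

**Lemma 4.3.** *A separated $(m,q)$-system of size $n$ and an $(m-1,q)$-system of size $n'$ yield an $(m,q)$-system of size $nn'$.*

**Proposition 4.4.** *Let $\kappa=\varepsilon/q^2$, let $\beta\ge2$ and $I\ge1$ be integers, and let $\theta\in\{1,2\}$. Suppose that*

$$1=\gamma_0>\gamma_1>\dots>\gamma_I\ge2\kappa,\qquad\gamma_i-\gamma_{i+1}\ge4\kappa .$$

*Then there is a separated $(m,q)$-system of size at least $\beta^n$, where*

$$n=\sum_{i=0}^{I-1}\frac{\gamma_i-\gamma_{i+1}-4\kappa}{\theta\kappa\gamma_i}.\tag{3}$$

*One can take $m=2\beta+1$ if $\theta=1$, $m=\beta+2$ if $\theta=2$, and $m=\beta+1$ if $\theta=2$ and $I=1$.*

**Theorem 4.5.** *As $q\to1$, with $o(1)$ independent of $m$,*

$$\log N(3,q)\ge\Big(\frac{\log2}{2}-o(1)\Big)\frac1\varepsilon,\tag{4}$$

$$\log N(m,q)\ge\Big(\frac12-o(1)\Big)\Lambda(q)\log\big((m-2)!\big)\qquad(m\ge4),\tag{5}$$

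$$\log N(m,q)\ge(1-o(1))\,\Lambda(q)\sum_{k=5}^m\log\Big\lfloor\frac{k-1}2\Big\rfloor\qquad(m\ge5).\tag{6}$$

## 5. Two multiplicity theorems

The sum in (6) equals $m\log m-O(m)$. Therefore Proposition 3.1, Theorems 3.3 and 4.5, and Example 2.1 with $\bar Q=Q$ give our main result.

**Theorem 5.1.** *For every $q$ we have $N(1,q)=1$ and $N(2,q)=2$. There are absolute constants $q_0<1$ and $c_1,c_2>0$ such that, for $q_0\le q<1$,*

$$\frac{c_1}{1-q}\le\log N(3,q)\le\frac{c_2}{1-q},$$

$$c_1\Lambda(q)\,m\log m\le\log N(m,q)\le c_2\Lambda(q)\,m\log m\qquad\text{for all }m\ge4.$$

*Moreover, as $m\to\infty$ and $q\to1$ in any manner,*

$$\frac{\log N(m,q)}{\Lambda(q)\,m\log m}\longrightarrow1 .$$

*The same statements hold for $\nu(m,q)$.*

In finite dimension we use the following finite-valued version of the invariance of domain.

**Lemma 5.2.** *Let $P\subset\mathbb R^n$ be a closed ball. Let $W$ be a Hausdorff continuous mapping from $P$ to the nonempty subsets of $\mathbb R^n$ with at most $m$ points, whose values at different points are disjoint. Then $\Gamma=W(\operatorname{int}P)$ is open, and $W^{-1}\colon\Gamma\to\operatorname{int}P$ is continuous, open and proper.*

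**Theorem 5.3.** *Let $X$ be finite-dimensional and let $(Q,\bar Q)$ be a $q$-pair, for any $q<1$, with $\operatorname{mult}Q<\infty$. Suppose that $A$ is continuous near $0$, or that $0$ is interior to the closed convex hull of $K$. Then $\operatorname{mult}\bar Q=\operatorname{mult}Q$.*

The pairs constructed for Proposition 4.1 satisfy every assumption of Theorem 5.3 except finite dimension. Their sets $K$ are nonconvex, as allowed in [15]. We do not determine the worst case for continuous operators on convex sets in infinite dimension. Nor do we determine it for a Hilbert norm, where it lies between the bounds of Example 4.2 and Theorem 3.3.

## 6. Proofs

We use the following estimate from Nadler's iteration [9] (see also [8]). If $H$ is an $m$-valued $q$-contraction and $x\in C$, there is $z\in\operatorname{Fix}H$ with

$$\|x-z\|\le\operatorname{dist}[x,H(x)]/\varepsilon.\tag{7}$$

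**Proof of Proposition 3.1.** Let $h=\bar A-A$, so that $h(0)=0$. Choose $a>\operatorname{cond}Q$ and $b>\operatorname{dist}(Q,\bar Q)$ with $ab<q$. Let $P\subset\Omega$ be a closed ball of center $0$ and radius $r$ on which $S$ is $a$-Lipschitz and has between $1$ and $m$ values.

Give $X^*\times X$ the norm $\max(\|p'\|,b\|x\|)$. For $\|p\|\le\varepsilon r$ define, on $C=P\times X$,

$$H_p(p',x)=\{(p-h(y),\,y):y\in S(p')\}.$$

Here $\|y\|\le ar$, so $p-h(y)\in P$. Thus $H_p$ is an $m$-valued $q$-contraction of $C$. Its fixed points are the pairs $(p-h(u),u)$ with $u\in\bar S(p)$ and $p-h(u)\in P$. Since $\bar Q$ is centered, the last condition is automatic for small $p$. Hence $\#\bar S(p)\le\nu(m,q)$.

Finally, $H_p$ and $H_{\tilde p}$ differ by a translation of length $\|p-\tilde p\|$. By (7), $\bar S$ has nonempty values and is Lipschitz near $0$. □

**Proof of Lemma 3.2.** For $\lambda$ in the standard simplex $\Delta\subset\mathbb R^3$ put

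$$f_\lambda(x)=\sum_i\lambda_i\|x-z_i\|,\qquad \mu(\lambda)=\inf_Cf_\lambda\le\delta .$$

If $f_\lambda(x)\le2\delta$, then $x$ is within $2\delta$ of some $z_i$, hence within $3\delta$ of all of them. The infimum can therefore be taken over a fixed bounded set, and $\mu$ is continuous.

Fix $0<\eta\le\delta$ with $2\eta<\varepsilon^2\min_{i\ne j}\|z_i-z_j\|$. Since $f_\lambda$ is convex, a partition of unity gives a continuous map $\lambda\mapsto x_\lambda\in C$ with $f_\lambda(x_\lambda)<\mu(\lambda)+\eta$. In particular $\|x_\lambda-z_i\|\le3\delta$ for all $i$. We claim:

(∗) If $J\subset\{1,2,3\}$ has at least two elements and contains the support of $\lambda$, no $w\in H(x_\lambda)$ serves all the $z_i$, $i\in J$.

Otherwise $\mu(\lambda)\le f_\lambda(w)\le qf_\lambda(x_\lambda)$, so $f_\lambda(x_\lambda)<\eta/\varepsilon$. Hence $\|x_\lambda-z_k\|<\eta/\varepsilon$ for some $k\in J$. For $j\in J\setminus\{k\}$ we get

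$$\|z_j-z_k\|\le q\|x_\lambda-z_j\|+q\|x_\lambda-z_k\|\le q\|z_j-z_k\|+2\eta/\varepsilon,$$

contrary to the choice of $\eta$.

Now suppose that, for every $\lambda$, at most two points of $H(x_\lambda)$ serve some $z_i$. Let $U_k$ be the set of $\lambda$ for which one point of $H(x_\lambda)$ serves both $z_i$ with $i\ne k$. The sets $U_k$ are closed and cover $\Delta$. By (∗), $U_k$ misses the face $\lambda_k=0$. The Knaster–Kuratowski–Mazurkiewicz lemma then gives $\lambda\in U_1\cap U_2\cap U_3$. At $x_\lambda$ three pairs are served by at most two points. So one point serves two pairs, hence all the $z_i$, contradicting (∗). □

**Proof of Theorem 3.3.** We use a covering step of the kind which underlies the compactness theorem of [12]. The fixed points in a closed ball $B(x,r)$, $x\in C$, are covered by the balls $B(w,qr)$, $w\in H(x)$.

(a) Let $Z\subset\operatorname{Fix}H$ be finite and contained in a ball of radius $R$ centered in $C$. We build successively finer partitions of $Z$, starting from $\{Z\}$, whose cells at stage $j$ lie in balls of radius $Rq^j$ centered in $C$. A cell contained in $B(z,Rq^{j+1})$ for one of its own points $z$ is kept. Any other cell is split into at most $m$ cells by the covering step. Eventually all cells are singletons.

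If the cell of $z$ is split at stage $j$, it contains $z'$ with $Rq^{j+1}<\|z-z'\|\le2Rq^j$. By (2), some $w\in H(z)$ satisfies

$$\varepsilon Rq^{j+1}<\|w-z\|\le4Rq^j .$$

Then $w\ne z$, and a given $w$ satisfies these inequalities for at most $L$ values of $j$. Since $z\in H(z)$, the cell of $z$ is split at most $(m-1)L$ times. This holds for every $z$, so $\#Z\le m^{(m-1)L}$.

(b) This follows at once from Lemma 3.2.

(c) Let $q\ge1/2$. By (a), $F=\operatorname{Fix}H$ is finite. Suppose that its diameter $D$ is positive, and put $r=D/2000$. Iterating the covering step, we cover $F$ by at most $3^{\lceil(\log2000)/\varepsilon\rceil}$ balls of radius $r$ centered in $C$. Fix one of them, $B(x_0,r)$. With $n=\lceil1/\varepsilon\rceil$ and $t_i=i\varepsilon/n\le1/2$, put

$$H_i=(1-t_i)H+t_ix_0,\qquad i=0,\dots,n.$$

These are $3$-valued $q$-contractions, and $H_n$ is a $q^2$-contraction.

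Let $i<n$ and let $x=(1-t_i)w+t_ix_0$, with $w\in H(x)$, be a fixed point of $H_i$. Then

$$\operatorname{dist}[x,H_{i+1}(x)]\le\frac\varepsilon n\|w-x_0\|\le\frac{2\varepsilon}n\|x-x_0\| .$$

By (7) we can choose $\pi_i(x)\in\operatorname{Fix}H_{i+1}$ with $\|\pi_i(x)-x\|\le2\|x-x_0\|/n$. Put $Z_0=F\cap B(x_0,r)$ and $Z_{i+1}=\pi_i(Z_i)$. Since $(1+2/n)^n<8$, we have $Z_i\subset B(x_0,8r)$, and $\pi_i$ moves the points of $Z_i$ by at most $16\varepsilon r$.

We claim that $\pi_i$ is at most two-to-one on $Z_i$. Otherwise $Z_i$ contains three points forming a set of diameter $\delta\le32\varepsilon r$. Apply Lemma 3.2 to $H_i$. At the resulting point $x$, *every* $v\in H_i(x)$ serves one of these three points. Hence, by (2),

$$\|x-x_0\|\le56r,\qquad\|v-x\|\le6\delta\le192\varepsilon r,\qquad\|v-x_0\|\le152r .$$

The point $w\in H(x)$ corresponding to $v$ satisfies

$$\|w-v\|=\frac{t_i}{1-t_i}\|v-x_0\|\le304\varepsilon r .$$

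Thus $\|w-x\|<500\varepsilon r$ for every $w\in H(x)$. By (2), $F\subset B(x,500r)$, so $D\le1000r$. This contradiction proves the claim.

It follows that $\#Z_0\le2^n\nu(3,q^2)$. Therefore, with an absolute constant $c'$,

$$\log\nu(3,q)\le\frac{c'}{1-q}+\log\nu(3,q^2)\qquad(q\ge1/2).$$

In this range $1-q^2\ge\frac32(1-q)$. Iterating until the contraction constant falls below $1/2$ gives $\log\nu(3,q)\le3c'/\varepsilon+\log\nu(3,1/2)$. As $\nu$ is nondecreasing in $q$, (c) follows for all $q$. □

**Proof of Proposition 4.1.** Let $q'<q$ be a common Lipschitz constant of the $H_z$. Write $[x]_R$ for the coordinatewise truncation of $x\in E$ to $[-R,R]$, and take $R>\max_Z\|z\|$. Replacing $H_z(x)$ by $H_z([x]_R)$, we may assume that the $H_z$ factor through this truncation and are bounded by some $M$.

Put $\Phi_z(x,t)=tH_z(x/t)$ for $t>0$, and $\Phi_z(x,0)=0$. Since $\|[\lambda x]_R-[x]_R\|\le(\lambda-1)R$ for $\lambda\ge1$, we have

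$$\|\Phi_z(x,t)-\Phi_z(x',t')\|\le q'\|x-x'\|+(M+R)|t-t'| .$$

Write $u=(u_1,u_2,u_3)\in X$ and $p=(p_1,p_2,p_3)\in X^*=E^*\oplus_2E\oplus_2\ell_2$. Let $J\colon X^*\to\ell_2$ be a linear isomorphism with $\|J\|\le1$. Choose $0<\delta<1$ so that $a=q'+\delta(M+R+1)$ satisfies $(1+\delta)a<q$. Define

$$s_z(p)=\big(\Phi_z(p_2,\delta\|p_3\|),\,0,\,\delta Jp\big),\qquad Au=\delta^{-1}J^{-1}u_3 .$$

Each $s_z$ is $a$-Lipschitz, $s_z(0)=0$ and $As_z(p)=p$. Let $\Omega$ be the unit ball, and let

$$K=\{u:\|Au\|\ge2\}\cup\{u:u=s_z(Au)\text{ for some }z\in Z\}.$$

This set is closed and has $0$ as a cluster point. If $Av\ne0$, then $tv\in K$ for all large $|t|$. So a continuous linear functional which is bounded below on $K$ must vanish. Thus, for any operator on $K$, inequality (1) is equivalent to the corresponding equation.

It follows that $S(p)=\{s_z(p):z\in Z\}$ on $\Omega$. Hence $Q$ is centered, $\operatorname{cond}Q\le a$ and $\operatorname{mult}Q\le m$.

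Now put $\bar A(u)=Au-(0,[u_1]_\delta,0)$, so that $\operatorname{dist}(Q,\bar Q)\le1+\delta$. If $u\in\bar S(p)$, then $\|Au\|<2$, so $u=s_z(Au)$ for some $z$. Hence $\|u\|\le a(\|p\|+\|u\|)$, and $\bar Q$ is centered. We have obtained a $q$-pair.

Finally let $p=(0,0,p_3)\in\Omega$ and $t=\delta\|p_3\|$, with $0<tR\le\delta$. The point $u=s_z(0,tz,p_3)$ belongs to $K$ and has $u_1=tz$. Therefore $\bar A(u)=p$. These points are distinct for distinct $z$, so $\operatorname{mult}\bar Q\ge\#Z$. □

**Proof of Lemma 4.3.** Let $(H_z)_{z\in Z}$ on $E$ and $(G_y)_{y\in Y}$ on $E'$ be the two systems, with common Lipschitz constant $q'<q$. By truncation, assume that the $G_y$ are bounded by $M$. Choose disjoint balls $B(z,r)$ inside the neighborhoods given by separation, and put $\chi_z(x)=(1-\|x-z\|/r)_+$. On $E\oplus_\infty E'$ define

$$H_{z,y}(x,x')=\big(H_z(x),\ \delta\chi_z(x)G_y(x'/\delta)\big).$$

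This map fixes $(z,\delta y)$. Its Lipschitz constant is at most $q'+\delta M/r$, which is less than $q$ for small $\delta>0$.

If $x$ lies outside all the balls, the maps take at most $m$ values. If $x\in B(z,r)$, those with first index $z$ take at most $m-1$ values, and all the others take one common value. □

**Proof of Proposition 4.4.** *Step 1: a tree.* For $i<I$, call the heights in $(\gamma_{i+1},\gamma_i)$ *zone $i$*, and call $[0,\gamma_I)$ *zone $I$*. Put $c_i=\kappa\gamma_i\le\kappa$. In zone $i<I$ mark those of the heights

$$\gamma_{i+1}+2\kappa+k\theta c_i,\qquad k=0,1,\dots,$$

which do not exceed $\gamma_i-2\kappa$. By (3), at least $n$ heights are marked in all.

Let $(T,d)$ be the rooted metric tree with root at height $1$ and leaves at height $0$, which splits into $\beta$ downward branches at every marked height. Length along a branch is difference in height. There are at least $\beta^n$ leaves. We write $[x,x']$ for the geodesic from $x$ to $x'$.

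Call the points at heights $\gamma_0,\dots,\gamma_I$ *gates*. A gate is at distance at least $2\kappa$ from all branch points and leaves, and at least $4\kappa$ from the other gates. We say that $x$ is *near* a gate if its distance from that gate is less than $\kappa$.

*Step 2: partitions of the leaves.* Let $g(x)$ be the lowest gate on the path from $x$ to the root whose distance from $x$ is at least $\kappa$. It is omitted below if it does not exist. Define $V(x)\subset T$ as follows.

- If $x$ is near a gate $g'$, then $V(x)=\{g(x),g'\}$.
- Otherwise, if $x$ is in zone $j$, then $V(x)$ consists of $g(x)$ and the open ball of center $x$ and radius $c_j$.

Two leaves $w,w'$ are *$x$-equivalent* if $w=w'$ or $[w,w']\cap V(x)=\emptyset$. We count the classes.

Near a gate there are at most $3$ classes. If $x$ is in zone $I$ and not near a gate, $V(x)$ lies on the terminal edge of one leaf, and all the other leaves are equivalent.

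In the remaining case the ball stays in zone $j<I$. It contains at most one branch point if $\theta=2$. If $\theta=1$, its branch points are pairwise adjacent, so there are at most two. The complement of the ball therefore has at most $\beta+1$, respectively $2\beta$, components. Removing $g(x)$ adds at most one class. It adds none if $I=1$, because $g(x)$ is then the root. So there are at most $m$ classes, with $m$ as in the statement.

*Step 3: test functions.* Fix distinct leaves $y,z$. Let the highest point $v$ of $P=[y,z]$ lie in zone $i$. Identify $P$ with the interval $[0,d(y,z)]$, oriented from $y$ to $z$. Let $\sigma\colon T\to P$ be the nearest point projection, and put

$$\rho(x)=(c_i-\operatorname{dist}(x,P))_+ .$$

Both $\sigma+\rho$ and $\sigma-\rho$ are $1$-Lipschitz, since $\rho$ is constant on $P$ and $\sigma$ is locally constant off $P$.

The gates cut $P$ into segments. We call the one containing $v$ *central*, and those between it and $z$ *later*. Give each leaf $w$ a label $\tau_w$. Put $\tau_y=-\infty$ and $\tau_z=+\infty$. For any other leaf, put $\tau_w=\sigma(w)$ if $\sigma(w)$ is in the central segment; otherwise let $\tau_w$ be the first gate of $P$ below $\sigma(w)$. The label is a nondecreasing function of $\sigma(w)$.

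Let $\varphi_w(x)$ be the point of the real interval $[\sigma(x)-\rho(x),\sigma(x)+\rho(x)]$ nearest to $\tau_w$. Each $\varphi_w$ is $1$-Lipschitz. Since $d(y,z)\le2\gamma_i$,

$$\varphi_z(z)-\varphi_y(y)=d(y,z)+2c_i\ge(1+\kappa)\,d(y,z).\tag{8}$$

We claim that $\varphi_w(x)=\varphi_{w'}(x)$ whenever $w,w'$ are $x$-equivalent.

Suppose that the values differ, say with $\tau_w<\tau_{w'}$. Then $\sigma(w)<\sigma(w')$, so $[\sigma(w),\sigma(w')]\subset[w,w']$. It suffices to show that this interval meets $V(x)$. There is a real $s$ with $\tau_w<s<\tau_{w'}$ and $|s-\sigma(x)|<\rho(x)$. Finite labels are interior to $P$, so we may take $s\in P$. Then

$$d(x,s)<c_i\le\kappa .$$

By symmetry we may assume that $s$ lies between $v$ and $z$.

*Case 1: $x$ is not near a gate.* Then $[x,s]$ contains no gate. If $s$ is in the central segment, then $x$ is in zone $i$, so $s\in V(x)$; moreover $\sigma(w)<s<\sigma(w')$. If $s$ is in a later segment, with upper gate $g$, then $g=g(x)$. The inequalities $\tau_w<s<\tau_{w'}$ then force $\sigma(w)<g<\sigma(w')$.

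*Case 2: $x$ is near a gate $g'$.* Then $d(s,g')<2\kappa$. So $s$ and $g'$ lie inside the same edge of $T$, and this edge is contained in $[v,z]$. We cannot have $\sigma(w)>g'$, as this would give $\tau_w\ge\sigma(w)>s$. If $\sigma(w')>g'$, the interval contains $g'\in V(x)$.

There remains the possibility $\sigma(w')<g'$, in which case $\sigma(w')<s<\tau_{w'}$. Then $\sigma(w')$ lies in a later segment, whose lower gate must be $\tau_{w'}=g'$. Its upper gate is $g(x)$. Since $\tau_w<\tau_{w'}$, we get $\sigma(w)<g(x)<\sigma(w')$. The claim is proved.

*Step 4: the system.* Using one coordinate for each pair $\{y,z\}$, collect the functions $\varphi_w$ into $1$-Lipschitz maps $f_w\colon T\to E$. By Step 3, $f_w(x)$ depends only on the $x$-equivalence class of $w$.

Put $e_w=f_w(w)$. By (8), the points $e_w$ are distinct and the map $e_w\mapsto w$ has Lipschitz constant at most $(1+\kappa)^{-1}<q$. Pairwise intersecting closed balls of $T$ have a common point, so $T$ is hyperconvex. By [1], Lipschitz maps into a hyperconvex space extend with the same constant. Let $\psi\colon E\to T$ be such an extension.

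The maps $f_w\circ\psi$ fix the points $e_w$ and, by Step 2, form an $(m,q)$-system. It is separated, because for $x$ close to a leaf all the other leaves are $x$-equivalent. □

**Proof of Theorem 4.5.** By Proposition 4.1 it suffices to construct systems. Note that $\kappa/\varepsilon\to1$ as $q\to1$.

For (4), take $I=1$, $\gamma_1=2\kappa$ and $\theta=\beta=2$ in Proposition 4.4. This gives $m=3$ and $n=1/(2\kappa)-3$.

Next fix $0<\lambda<1$ and put $\gamma_i=\lambda^i$. Let $I$ be the largest integer with $(1-\lambda)\lambda^I\ge4\kappa$. For $q$ near $1$, Proposition 4.4 applies. Since $\sum_{i<I}\lambda^{-i}\le\lambda^{-I}/(1-\lambda)\le1/(4\kappa)$, formula (3) gives

$$n\ge\frac{I(1-\lambda)-1}{\theta\kappa}=\Big(\frac{1-\lambda}{\log(1/\lambda)}+o(1)\Big)\frac{\Lambda(q)}\theta .$$

As $\lambda$ may be arbitrarily close to $1$, we can achieve $n\ge(1-o(1))\Lambda(q)/\theta$, independently of $\beta$.

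For $\theta=2$ we obtain separated $(k,q)$-systems with $\beta=k-2$, for every $k\ge4$. For $\theta=1$ we obtain them with $\beta=\lfloor(k-1)/2\rfloor$, for every $k\ge5$. Start from a system of size one and apply Lemma 4.3 for successive $k\le m$. This proves (5) and (6). □

For the last two proofs we recall a consequence of the Chernavskii–Väisälä theorem ([14]; see also [11, Chapter I, §4]). If $F\colon D\to V$ is a continuous, open, proper map with finite fibers between domains of $\mathbb R^n$, then

$$|\deg F|=\max_{p\in V}\#F^{-1}(p).\tag{9}$$

For $n=1$ this is elementary.

**Proof of Lemma 5.2.** Put $F=W^{-1}$ and $U=\operatorname{int}P$. The graph of $W$ is compact, so $F$ is continuous on $W(P)$. Hence $\Gamma=F^{-1}(U)$ is locally compact and $F\colon\Gamma\to U$ is proper. It is open, for the relative topology of $\Gamma$, because $W$ is lower semicontinuous.

We show that $\Gamma$ is open in $\mathbb R^n$ by induction on $m$. For $m=1$ this is Brouwer's invariance of domain. Let $m>1$. The set $Y=\{p\in U:\#W(p)=1\}$ is closed in $U$. Near any $p\in U\setminus Y$, the mapping $W$ splits into at least two continuous pieces, one around each point of $W(p)$. Each piece has at most $m-1$ values. By induction, $F^{-1}(U\setminus Y)$ is open in $\mathbb R^n$.

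For each component $V$ of $U\setminus Y$, choose one component $D_V$ of $F^{-1}(V)$, and put

$$\Gamma'=W(Y)\cup\bigcup_VD_V .$$

This set is closed in $\Gamma$. Let $H_c^*$ denote sheaf cohomology with compact supports and rational coefficients [3]. The map $F\colon W(Y)\to Y$ is a homeomorphism. By (9), each $F\colon D_V\to V$ has nonzero degree, so it induces an isomorphism on $H_c^n$. Now $F$ maps the exact sequence

$$H_c^{n-1}(Y)\to H_c^n(U\setminus Y)\to H_c^n(U)\to H_c^n(Y)\to0$$

to the corresponding sequence of the pair $(\Gamma',W(Y))$. The five lemma yields $H_c^n(\Gamma')\cong H_c^n(U)\ne0$.

Being locally compact, $\Gamma'$ is closed in some open set $O\subset\mathbb R^n$. A proper closed subset of a domain of $\mathbb R^n$ has $H_c^n=0$. Therefore $\Gamma'$ contains an entire component $O_1$ of $O$. The set $O_1$ is both open and closed in $\Gamma$, so $F(O_1)=U$. The fibers over $Y$ are singletons, hence $W(Y)\subset O_1$. Thus the points of $W(Y)$ are also interior to $\Gamma$. □

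**Proof of Theorem 5.3.** Identify $X$ and $X^*$ with $\mathbb R^n$, and let $\Pi$ be the Euclidean projection onto the closed convex hull of $K$. A point $u\in K$ solves (1) exactly when $\Pi(u+p-A(u))=u$. On a small closed ball $P$ around $0$ put

$$W(p)=\{u+p-A(u):u\in S(p)\}.$$

Then $\#W(p)=\#S(p)$ and $W(0)=\{0\}$. The values of $W$ are disjoint, since $w\in W(p)$ implies

$$p=F(w):=A(\Pi w)+w-\Pi w .$$

If $A$ is continuous near $0$, then $W$ is continuous. Under the alternative assumption, small solutions satisfy $A(u)=p$, so $W=S$ is again continuous.

By Lemma 5.2, $\Gamma=W(\operatorname{int}P)$ is an open neighborhood of $0$. It is connected, because each of its components is mapped onto $\operatorname{int}P$ and $F^{-1}(0)=\{0\}$. Applying (9) for arbitrarily small $P$, we find that $\operatorname{mult}Q$ is the absolute value of the local degree of $F$ at $0$.

By Proposition 3.1 and Theorem 3.3(a), $\bar Q$ is well-conditioned and has finite multiplicity. So the same conclusion holds for $\bar Q$ and the map $F+h\circ\Pi$, where $h=\bar A-A$.

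Let $a,b$ be as in the proof of Proposition 3.1. Suppose that $F(w)+th(\Pi w)=0$ with $w\in\Gamma$ and $t\in[0,1]$. Then $u=\Pi w\in S(F(w))$ satisfies, in the original norms,

$$\|u\|\le a\|F(w)\|\le ab\|u\| .$$

Hence $u=0$, $F(w)=0$ and $w=0$. By homotopy invariance the two local degrees are equal. □
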